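\documentclass[journal]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\newtheorem{thm1}{\bf Theorem}
\newcommand*{\QEDB}{\hfill\ensuremath{\square}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{A maximum principle for an Implicit-Explicit network: Short proof of approximate median consensus}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
Agreement on the median protects a network against outliers in its data.
Using the Implicit-Explicit Method, J.~G.~Lee obtained a discrete-time distributed median solver, with a theorem that it attains any prescribed accuracy on an undirected connected graph when the coupling gain is large.
The original proof first derives approximate synchronization from spectral estimates and then follows a weighted average of the states.
We give a short proof that needs neither stage: after a constant shift of the states, their maximum falls by at least a fixed amount at each iteration until it is at most slightly above the median.
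The proof applies to every undirected connected graph with at least two agents.
This includes bipartite graphs, on which the original synchronization bound does not tend to zero.
It also shows that, for every gain $k>0$, the error is $O(1/k)$ after finitely many iterations.
\end{abstract}

\section{Introduction}

In a consensus problem, agents seek a common value by exchanging information with their neighbors.
When some of their data may be corrupted, the median is a safer target than the average.
Continuous-time networks for this task were designed in~\cite{franceschelli,leekimshim}, and discrete-time networks in~\cite{benameur,vasiljevic,lee,deplano}, among others.

Our subject is the network of Lee~\cite{lee}, an Implicit-Explicit discretization of the solver in~\cite{leekimshim}.
It has one scalar state per agent and one parameter, the coupling gain~$k$.
Theorem~1 of~\cite{lee} states that, on an undirected connected graph, a large gain brings all agents as close to the median as desired, from any initial condition.

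The proof in~\cite{lee}, which is the only one we know of, has two stages.
The first bounds the disagreement among the agents by diagonalizing a $k$-dependent stochastic matrix, controlling its spectrum as $k\to\infty$, and summing the response to the inputs.
The second shows that a weighted average of the states drifts toward the median.
The first stage needs a spectral gap that is uniform in $k$, and bipartite graphs, such as paths and stars, do not have one (see Section~\ref{sec:ex}).
The recent framework of Heo, Shim, and Lee~\cite{heo} also separates the average from the disagreement.
It assumes Lipschitz node dynamics and a coupling matrix independent of $k$, so it does not cover this solver.

In this paper, both stages are replaced by one scalar inequality for the maximum of suitably shifted states.
The only fact about the graph that we use is that every vector with zero sum lies in the range of the Laplacian.
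We thus obtain the theorem for all undirected connected graphs with at least two agents, with an $O(1/k)$ error bound that is reached in finite time.

The two ingredients are classical.
The largest state is a standard Lyapunov function for consensus~\cite{moreau}, and extreme states are used for a different median protocol in~\cite{vasiljevic}.
The shift solves a Poisson equation, as do the bias vector of a Markov reward process~\cite[Ch.~8]{puterman} and the corrector in the perturbed test function method~\cite{evans}.
In a related static argument, Ben-Ameur, Bianchi, and Jakubowicz~\cite{benameur} represent zero-sum sign vectors by flows on the graph to identify the minimizers of a regularized median problem.
Our contribution is a choice of shift that makes the maximum decrease along the network of~\cite{lee}.
No result from these works is assumed.

Section~\ref{sec:shift} recalls the discretization and introduces the shift.
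Section~\ref{sec:med} states and proves the theorem.
Section~\ref{sec:ex} works out two examples, and Section~\ref{sec:conc} concludes.
The Appendix makes the constants explicit.
The proof of the theorem depends on neither the examples nor the Appendix.

\section{Shifting the states of a discretized network}\label{sec:shift}

Let $\mathcal{N}:=\{1,\dots,N\}$ be the set of agents, where $N\ge2$.\footnote{This is implicit in~\cite{lee}, where the proof divides by the smallest degree. It is also necessary: under~\eqref{eq:net} and~\eqref{eq:rule}, an isolated agent that starts within distance $1$ of its datum never moves, whatever the gain.}
Throughout, the weights $\alpha_{ij}=\alpha_{ji}\ge0$ define a connected graph.
The degrees $d_i:=\sum_j\alpha_{ij}$ are then positive, and we write $d_{\min}$ and $d_{\max}$ for the smallest and the largest.
The Implicit-Explicit Method of~\cite{lee} turns $\dot x_i=f_i(x_i)+k\sum_j\alpha_{ij}(x_j-x_i)$ into
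\begin{equation}\label{eq:net}
(1+kd_i)x_i[n+1]=x_i[n]+k\sum_{j}\alpha_{ij}x_j[n]+s_i[n],
\end{equation}
where the input $s_i[n]$ stands for $f_i(x_i[n+1])$.

The Laplacian $\mathcal{L}$, given by $(\mathcal{L}v)_i=d_iv_i-\sum_j\alpha_{ij}v_j$, is symmetric and satisfies $v^T\mathcal{L}v=\sum_{i<j}\alpha_{ij}(v_i-v_j)^2$.
By connectivity its kernel consists of the constant vectors, so its range consists of the vectors with zero sum.
Hence, if $\sum_ic_i=0$, there is a vector $v$, independent of $k$, with
\begin{equation}\label{eq:poisson}
\mathcal{L}v=c,\qquad \min_i v_i=0.
\end{equation}

Now put $z_i[n]:=x_i[n]-v_i/k$.
Substituting $x_i=z_i+v_i/k$ in~\eqref{eq:net} produces the extra terms $v_i/k+d_iv_i$ on the left and $v_i/k+\sum_j\alpha_{ij}v_j$ on the right.
Their difference is $c_i$, and so
\begin{equation}\label{eq:shift}
(1+kd_i)z_i[n+1]=z_i[n]+k\sum_{j}\alpha_{ij}z_j[n]+s_i[n]-c_i.
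\end{equation}
In other words, a shift of size $O(1/k)$ lets us redistribute a constant input among the agents.
We will use it to give every agent an equal share of the net pull toward the median.

\section{Convergence of the distributed median solver}\label{sec:med}

Agent $i$ holds a real number $o_i$.
If $o_1^s\le\dots\le o_N^s$ are these numbers in increasing order, the set of their medians is
$$\mathcal{M}_\mathcal{O}:=\big[o^s_{\lceil N/2\rceil},\,o^s_{\lfloor N/2\rfloor+1}\big],$$
which is a single point for odd $N$.
We write $\|x\|_{\mathcal{M}_\mathcal{O}}$ for the distance from $x$ to this set.

The solver~\cite[Eq.~(2)]{lee}, which comes from $f_i(x)=\sgn(o_i-x)$, is the network~\eqref{eq:net} with
\begin{equation}\label{eq:rule}
s_i[n]=\begin{cases}
1, &\text{if } y_i[n]<(1+kd_i)o_i-1,\\
-1, &\text{if } y_i[n]>(1+kd_i)o_i+1,\\
0, &\text{otherwise,}
\end{cases}
\end{equation}
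where $y_i[n]:=x_i[n]+k\sum_j\alpha_{ij}x_j[n]$.
The following statement contains Theorem~1 of~\cite{lee}.

\begin{thm1}\label{thm:main}
Let the graph be undirected and connected, with $N\ge2$.
There is a constant $C>0$ such that, for every $k>0$ and every initial condition, the solution of~\eqref{eq:net} and~\eqref{eq:rule} is defined for all $n\in\mathbb{N}$, and
\begin{equation}\label{eq:bound}
\|x_i[n]\|_{\mathcal{M}_\mathcal{O}}\le C/k,\qquad i\in\mathcal{N},
\end{equation}
for all sufficiently large $n$.
In particular, given $\epsilon>0$, every $k>k^*:=C/\epsilon$ yields
$$\limsup_{n\to\infty}\|x_i[n]\|_{\mathcal{M}_\mathcal{O}}\le\epsilon,\qquad i\in\mathcal{N},$$
from every initial condition.
\QEDB
\end{thm1}

\begin{IEEEproof}
The recursion is explicit, so the solution exists for all $n$.
Let $m:=\max\mathcal{M}_\mathcal{O}$.
Negating all states and data preserves the recursion and reflects $\mathcal{M}_\mathcal{O}$, so it suffices to prove an eventual upper bound $x_i[n]\le m+C/k$.

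Set $\sigma_i:=-1$ if $o_i\le m$, and $\sigma_i:=1$ otherwise.
More than half of the agents have $o_i\le m$, so $\delta:=-\frac1N\sum_i\sigma_i>0$.
The numbers $c_i:=\sigma_i+\delta$ sum to zero.
Take $v$ from~\eqref{eq:poisson}, let $z_i[n]=x_i[n]-v_i/k$, and define
$$V[n]:=\max_i z_i[n].$$
For each $i$ and $n$, there are two cases.

If $s_i[n]\le\sigma_i$, then $s_i[n]-c_i\le-\delta$, and~\eqref{eq:shift} gives
$$z_i[n+1]\le V[n]-a,\qquad a:=\frac{\delta}{1+kd_{\max}}>0.$$

If $s_i[n]>\sigma_i$, then $\sigma_i=-1$, that is, $o_i\le m$, and $s_i[n]$ is $0$ or $1$.
For both values, \eqref{eq:rule} gives $y_i[n]+s_i[n]\le(1+kd_i)o_i+1$.
By~\eqref{eq:net} and $v_i\ge0$,
$$z_i[n+1]\le x_i[n+1]\le b,\qquad b:=m+\frac{1}{kd_{\min}}.$$

Together, the two cases show that
\begin{equation}\label{eq:key}
V[n+1]\le\max\{V[n]-a,\ b\}.
\end{equation}
By induction, $V[n]\le\max\{V[0]-na,\,b\}$.
Therefore, for all $n\ge(V[0]-b)/a$,
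$$x_i[n]\le b+\frac{v_i}{k}\le m+\frac1k\Big(\frac{1}{d_{\min}}+\max_jv_j\Big).$$
The quantity in parentheses depends on neither $k$ nor the initial condition.
\end{IEEEproof}

\section{Examples}\label{sec:ex}

Our first example explains the difficulty with bipartite graphs.
The proof in~\cite{lee} uses only $|s_i[n]|\le1$ to bound the asymptotic disagreement by
\begin{equation}\label{eq:old}
\frac{C_k}{1-q_k}\,\frac{\sqrt N}{1+kd_{\min}}.
\end{equation}
Here $C_k\ge1$, and $q_k$ is the largest modulus of an eigenvalue other than $1$ of the linear part of~\eqref{eq:net}.
It is asserted there that $\lim_{k\to\infty}q_k<1$.
On a bipartite graph, however, the limiting matrix $[\alpha_{ij}/d_i]$ has the eigenvalue $-1$, with an eigenvector equal to $1$ on one side and $-1$ on the other.
Thus $q_k\to1$.
In fact, the Rayleigh quotient of this vector, with weights $1+kd_i$, gives $1-q_k\le 2N/\sum_i(1+kd_i)$, so~\eqref{eq:old} is at least $\sqrt N/2$ for every $k$.

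No sharper estimate based on $|s_i[n]|\le1$ alone can give synchronization.
For two agents with $\alpha_{12}=1$, the sequences
$$x_1[n]=-x_2[n]=\tfrac12(-1)^n,\quad s_1[n]=-s_2[n]=(-1)^{n+1}$$
satisfy~\eqref{eq:net} for every $k$, and the agents remain at distance $1$.
It is the rule~\eqref{eq:rule} that excludes such oscillations for large $k$, and~\eqref{eq:key} uses this rule directly.

Our second example shows that the order $1/k$ in~\eqref{eq:bound} cannot be improved in general.
Take a path with unit weights and $N=2p+1\ge3$ agents, labeled $-p,\dots,p$.
Let $o_j=\sgn(j)$, so that the median is $0$.
For $k>p(p+1)/2$, define $\bar x_0:=0$ and
$$\bar x_{j}=-\bar x_{-j}:=\frac1k\sum_{r=0}^{j-1}(p-r),\qquad j=1,\dots,p.$$
Then $|\bar x_j|<1$ and $k(\mathcal{L}\bar x)_j=\sgn(j)$ for all $j$.
At this state, $y_j=(1+kd_j)\bar x_j-\sgn(j)$, so~\eqref{eq:rule} gives $s_j=\sgn(j)$, and $\bar x$ is an equilibrium.
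The error at either end of the path is $(N^2-1)/(8k)$.
For this graph, the Appendix gives $C=1+N(N-1)/2\le(N^2-1)/2$, which is within a factor of four of the best possible constant.

\section{Conclusion}\label{sec:conc}

On an undirected connected graph with at least two agents, the convergence theorem for Lee's median solver follows from one change of coordinates and one inequality for a maximum.
Approximate synchronization does not have to be established beforehand, so no spectral estimate is needed and bipartite graphs require no separate treatment.
The argument relies on the order of the real line, and we do not know whether it has a counterpart for the geometric median of vector data.

\begin{thebibliography}{10}

\bibitem{franceschelli}
M.~Franceschelli, A.~Giua, and A.~Pisano, ``Finite-time consensus on the median value with robustness properties,'' \emph{IEEE Trans. Autom. Control}, vol.~62, no.~4, pp.~1652--1667, 2017.

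\bibitem{leekimshim}
J.~G.~Lee, J.~Kim, and H.~Shim, ``Fully distributed resilient state estimation based on distributed median solver,'' \emph{IEEE Trans. Autom. Control}, vol.~65, no.~9, pp.~3935--3942, 2020.

\bibitem{benameur}
W.~Ben-Ameur, P.~Bianchi, and J.~Jakubowicz, ``Robust consensus in distributed networks using total variation,'' arXiv:1309.7264, 2013.

\bibitem{vasiljevic}
G.~Vasiljevi\'c, T.~Petrovi\'c, B.~Arbanas, and S.~Bogdan, ``Dynamic median consensus for marine multi-robot systems using acoustic communication,'' \emph{IEEE Robot. Autom. Lett.}, vol.~5, no.~4, pp.~5299--5306, 2020.

\bibitem{lee}
J.~G.~Lee, ``Networks obtained by Implicit-Explicit Method: Discrete-time distributed median solver,'' arXiv:2106.09899, 2021.

\bibitem{deplano}
D.~Deplano, N.~Bastianello, M.~Franceschelli, and K.~H.~Johansson, ``A unified approach to solve the dynamic consensus on the average, maximum, and median values with linear convergence,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2023.

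\bibitem{heo}
J.~Heo, H.~Shim, and J.~G.~Lee, ``Toward a decentralized design framework for discrete-time distributed algorithms via their emergent dynamics,'' arXiv:2610.29656, 2026.

\bibitem{moreau}
L.~Moreau, ``Stability of multiagent systems with time-dependent communication links,'' \emph{IEEE Trans. Autom. Control}, vol.~50, no.~2, pp.~169--182, 2005.

\bibitem{puterman}
M.~L.~Puterman, \emph{Markov Decision Processes: Discrete Stochastic Dynamic Programming}. Wiley, 1994.

\bibitem{evans}
L.~C.~Evans, ``The perturbed test function method for viscosity solutions of nonlinear PDE,'' \emph{Proc. Roy. Soc. Edinburgh Sect.~A}, vol.~111, pp.~359--375, 1989.

\end{thebibliography}

\appendix[Explicit constants in Theorem~\ref{thm:main}]

Let $\ell$ be the diameter of the graph, counted in edges, and let $\alpha_{\min}$ be the smallest positive weight.
We show that~\eqref{eq:bound} holds with
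$$C=\frac{1+N\ell/2}{\alpha_{\min}}$$
for all
$$n\ge N(1+kd_{\max})\max_i\|x_i[0]\|_{\mathcal{M}_\mathcal{O}}.$$
In particular, $k^*$ can be chosen independently of the data.

In the notation of the proof, $N\delta$ is a positive integer, so $1/a\le N(1+kd_{\max})$.
Also,
$$V[0]-b\le\max_ix_i[0]-m\le\max_i\|x_i[0]\|_{\mathcal{M}_\mathcal{O}}.$$
These two inequalities give the range of $n$.

Next, let $h:=\max_iv_i$.
Exactly $N(1-\delta)/2$ of the numbers $c_i$ equal $1+\delta$, and the others equal $\delta-1\le0$.
Since $0\le v_i\le h$,
$$v^T\mathcal{L}v=\sum_iv_ic_i\le\frac{N(1-\delta^2)}{2}\,h\le\frac{Nh}{2}.$$
A path of at most $\ell$ edges joins an agent with $v_i=0$ to an agent with $v_i=h$.
The Cauchy--Schwarz inequality along this path gives $h^2\le\ell\,v^T\mathcal{L}v/\alpha_{\min}$, and hence $h\le N\ell/(2\alpha_{\min})$.
As $d_{\min}\ge\alpha_{\min}$, we obtain $1/d_{\min}+h\le C$.
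The same estimates hold for the negated states and data, which gives the lower bound on $x_i[n]$ with the same constants.

\end{document}
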